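\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb R}\def\C{\mathbb C}\def\E{\mathbb E}\def\Pr{\mathbb P}
\def\A{\mathbf A}\def\B{\mathbf B}\def\G{\mathbf G}\def\I{\mathbf I}
\def\K{\mathbf K}\def\M{\mathbf M}\def\Q{\mathbf Q}\def\U{\mathbf U}
\def\W{\mathbf W}\def\Z{\mathbf Z}\def\PP{\boldsymbol\Pi}
\def\ba{\mathbf a}\def\bb{\mathbf b}\def\bc{\mathbf c}\def\be{\mathbf e}
\def\f{\mathbf f}\def\g{\mathbf g}\def\h{\mathbf h}\def\q{\mathbf q}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\w{\mathbf w}\def\x{\mathbf x}
\def\y{\mathbf y}\def\z{\mathbf z}\def\one{\mathbf 1}
\def\om{\boldsymbol\omega}\def\bt{\boldsymbol\theta}
\def\ii{\mathrm i}\def\Poi{\mathrm{Poi}}\def\eps{\epsilon}

\title{Sharp Sparsity Thresholds for Hard-Ridge Random Feature Expansions}
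\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many coefficients the hard-ridge random feature expansion (HARFE) can recover in high dimensions. Consider $N$ Fourier features on $\R^d$ with Gaussian data and weights, and let $\tau$ be the variance of the phases. The known convergence theorem requires $N\le e^\tau$. It rests on the restricted isometry property, which fails once the sparsity $s$ is much larger than $e^\tau$. When $\tau$ and $d/\log N$ exceed a constant, we prove that the same algorithm obeys the same error bound up to $s\approx (d/\log N)e^{\tau}$, and that it can fail to converge at this level. With a safeguard on the step size, it converges up to $s\approx(d/\log N)^{\tau}$, and no method is stable beyond this exponent. For sparsity polynomial in $d/\log N$, the safeguarded method needs only the optimal order of $s\log(eN/s)$ samples.
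\end{abstract}

\section{Introduction}

Random feature models approximate a function on $\R^d$ by a linear combination of $N$ nonlinear features whose weights are drawn at random and then frozen \cite{RR}. Fitting such a model to $m$ samples is a linear regression problem with an $m\times N$ feature matrix $\A$. When data are scarce, it is natural to draw many features and keep only $s$ of them. This has been done by $\ell^1$ minimization \cite{Hashemi}, by pruning \cite{Xie}, and by the hard-ridge random feature expansion (HARFE) of Saha, Schaeffer and Tran \cite{SST}, which applies hard thresholding pursuit \cite{Foucart} to a ridge-penalized loss.

The recovery guarantees for these methods use near-orthogonality of the columns of $\A$. For Fourier features with data from $\mathcal N(\mathbf 0,\gamma^2\I_d)$ and weights from $\mathcal N(\mathbf 0,\sigma^2\I_d)$, Theorem 3.1 of \cite{SST} gives linear convergence of HARFE with probability $1-2\delta$. It requires $m$ to be of order $s$ up to logarithms, and
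\begin{equation}\label{eq:old}
N\le \frac{\sqrt\delta}{6\sqrt3}(1+\lambda)(4\gamma^2\sigma^2+1)^{d/4},
\end{equation}
where $\lambda$ is the ridge parameter. With $\tau=\gamma^2\sigma^2d$ and $\lambda\le1$, this forces $s\le N\le e^\tau$. The condition comes from the restricted isometry property (RIP) proved in \cite{CS}, and the later conditioning results of \cite{CSW} also need $\tau\gtrsim\log N$. Under the usual scaling, in which $\tau$ stays bounded as $d$ grows, only a bounded number of features is allowed. A better RIP estimate cannot allow large $s$ in this scaling: any two columns have correlation about $e^{-\tau}$, so the $s$-th restricted isometry constant is at least about $(s-1)e^{-\tau}$.

Hard thresholding has also been analyzed without the RIP, by multiplying the sparsity by the square of a restricted condition number \cite{JTK}. Here that number grows linearly with the sparsity, which again leads to $s\lesssim e^\tau$. Methods that exchange one index at a time need only a lower bound on the sparse eigenvalues \cite{SSZ,JTD,AS}, and we borrow our safeguard from them.

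Lower eigenvalue bounds for kernel matrices are usually obtained by splitting the kernel into a low-degree part and a nearly diagonal high-degree part \cite{EK,GMMM}. Those results treat the whole matrix, with fixed degree and $N$ polynomial in $d$. We use the same splitting, but we need all small principal submatrices of a possibly exponentially large matrix, and a degree that may grow. The closest estimates of this kind are the RIP bounds for heavy-tailed independent columns \cite{GLPT} and for centered tensor squares \cite{FJ}.

\subsection{Contributions}
Let $D=d/\log(N/\delta)$, and let $D$ and $\tau$ exceed a constant depending on $\eps$.
\begin{itemize}
\item For the unchanged HARFE algorithm, condition \eqref{eq:old} can be replaced by $s\le De^{(1-\eps)\tau}$, with an error bound of the same form (Theorem~\ref{thm:main}(a)). The reason is that the least squares step removes a flat rank-one spike of any size from the Gram matrix.
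\item With a safeguarded step size, the range grows to $s\le D^{(1-\eps)\tau}$. If $s$ is polynomial in $D$, then order $s\log(eN/s)+\log(1/\delta)$ samples suffice (Theorem~\ref{thm:main}(b)).
\item Both exponents are sharp. For $\tau\ll\sqrt d$, no method is stable when $s\ge(d/\log N)^{(1+\eps)\tau}$ (Theorem~\ref{thm:limit}). The unchanged algorithm can fail on noiseless data when $s=\lceil e^\tau d/\log N\rceil$ (Theorem~\ref{thm:fail}).
\end{itemize}

\section{Problem Statement and Algorithm}

Vectors and matrices are written in bold, $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $V\subseteq[N]$, the vector $\z_V$ agrees with $\z$ on $V$ and vanishes elsewhere, $\M_V$ is a column submatrix, and $\M_{VV}$ is a principal submatrix. We write $\one$ for the all-ones vector, $\M^{\circ\ell}$ for an entrywise power, and $\kappa_{1,s}(\bc)$ for the $\ell^1$ distance from $\bc$ to the $s$-sparse vectors. Constants $C$ are universal, constants $C_\eps$ depend only on $\eps$, and both may change from line to line.

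\begin{definition}[\textbf{Lower Sparse Eigenvalue}]
For a positive semidefinite matrix $\M$, let $\alpha_r(\M)$ be the minimum of $\h^*\M\h$ over all $r$-sparse unit vectors $\h$.
\end{definition}

We keep the model of \cite[Theorem 3.1]{SST}. The data $\x_1,\dots,\x_m\sim\mathcal N(\mathbf 0,\gamma^2\I_d)$ and weights $\om_1,\dots,\om_N\sim\mathcal N(\mathbf 0,\sigma^2\I_d)$ are independent, $\A=[\exp(\ii\langle\x_i,\om_j\rangle)]\in\C^{m\times N}$, and we observe $\y=\A\bc+\be$. Throughout, $\eps,\delta\in(0,\frac13)$ and
\[
\tau=\gamma^2\sigma^2d,\qquad D=\frac d{\log(N/\delta)},\qquad D_0=\frac d{\log N}.
\]
Given $k<N$, HARFE seeks a $k$-sparse minimizer of
\[
F(\z)=\|\B\z-\bb\|^2,\qquad
\B=\frac1{\sqrt{m+m\lambda}}\begin{bmatrix}\A\\ \sqrt{m\lambda}\,\I\end{bmatrix},\qquad
\bb=\frac1{\sqrt{m+m\lambda}}\begin{bmatrix}\y\\ \mathbf 0\end{bmatrix}.
\]
The columns of $\B$ have norm one. Let $\bc^S$ minimize $F$ over the vectors supported on $S$, and put $F(S)=F(\bc^S)$. Let $\mathcal H(\z)$ be the index set of the $k$ entries of largest modulus in $\z+\B^*(\bb-\B\z)$. This unit step for $\B$ is the one analyzed in \cite{SST}; in terms of $\A$, the step size is $(m+m\lambda)^{-1}$.

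\begin{algorithm}[h]
\caption{HARFE with a fixed or safeguarded step}\label{alg}
\begin{algorithmic}
\State $\bc^0\gets\mathbf 0$, \ $S^1\gets\mathcal H(\bc^0)$, \ $\bc^1\gets\bc^{S^1}$
\For{$n=1,2,\dots$}
\State $S^{n+1}\gets\mathcal H(\bc^n)$
\If{safeguarded}
\State $\g\gets\B^*(\bb-\B\bc^n)$, \ $i\gets\arg\min_{i\in S^n}|c^n_i|$, \ $j\gets\arg\max_{j\notin S^n}|g_j|$
\State $S^{n+1}\gets$ the set with least $F$ among $S^{n+1}$, $S^n$ and $(S^n\setminus\{i\})\cup\{j\}$
\EndIf
\State $\bc^{n+1}\gets\bc^{S^{n+1}}$
\EndFor
\end{algorithmic}
\end{algorithm}

The fixed-step version of Algorithm~\ref{alg} is the method of \cite{SST}. Since $\g$ vanishes on $S^n$, the two extra candidates are, up to ties, the supports given by the steps $0$ and $|c_i^n|/|g_j|$. The safeguard therefore chooses among three step sizes, and it costs one more ridge solve per iteration. As in \cite{SST}, errors are measured against
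\[
\mathcal E(\bc,\be)=\frac{\kappa_{1,s}(\bc)}{\sqrt s}+\sqrt{\frac{m^{-1}\|\be\|^2+\lambda\|\bc\|^2}{1+\lambda}}=\frac{\kappa_{1,s}(\bc)}{\sqrt s}+\sqrt{F(\bc)}.
\]

\section{Theoretical Discussion}

The analysis compares $\G=m^{-1}\A^*\A$ with its expectation $\K$ over the data. Set
\[
\w_j=\gamma\om_j,\quad \tau_j=\|\w_j\|^2,\quad \bu_j=\w_j/\|\w_j\|,\quad v_j=e^{-\tau_j/2},
\]
and let $\W=[\w_1,\dots,\w_N]$ and $\U=[\langle\bu_j,\bu_l\rangle]$. Then $\w_j\sim\mathcal N(\mathbf 0,\frac\tau d\I_d)$ and
\begin{equation}\label{eq:K}
\K=\big[v_jv_le^{\langle\w_j,\w_l\rangle}\big]=\sum_{\ell\ge0}\PP_\ell\U^{\circ\ell}\PP_\ell,\qquad
\PP_\ell=\mathrm{diag}\Big(\sqrt{e^{-\tau_j}\tau_j^\ell/\ell!}\Big).
\end{equation}
Every term is positive semidefinite, and the entries of $\PP_\ell^2$ are Poisson probabilities. Let $f_\h(\x)=\sum_jh_je^{\ii\langle\x,\om_j\rangle}$, with $L^p$ norms taken over the data distribution, so that $\h^*\K\h=\|f_\h\|_{L^2}^2$. The orthonormal Hermite polynomials satisfy
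\begin{equation}\label{eq:herm}
e^{\ii tz}=e^{-t^2/2}\sum_{\ell\ge0}\frac{(\ii t)^\ell}{\sqrt{\ell!}}H_\ell(z).
\end{equation}
Hence $\h^*\PP_\ell\U^{\circ\ell}\PP_\ell\h$ is the squared norm of the degree-$\ell$ Hermite component of $f_\h$. Results quoted from the literature are stated in Appendix~\ref{app:key}, and three further lemmas are proved in Appendix~\ref{app:lem}.

\begin{theorem}[Convergence of HARFE beyond restricted isometry]\label{thm:main}
Let $k=2s<N$ and $\min\{D,\tau\}\ge C_\eps$, and consider the conditions
\begin{align}
m&\ge Cs\big(\log^2(2s)\log(eN)+\log(1/\delta)\big),\label{eq:m1}\\
m&\ge C_\eps\,s^{24/\log D}\big(s\log(eN/s)+\log(1/\delta)\big).\label{eq:m2}
\end{align}
Each statement below holds with probability at least $1-2\delta$, simultaneously for all $\lambda\ge0$, $\bc\in\C^N$, $\be\in\C^m$ and $n\ge0$.
\begin{itemize}
\item[(a)] If $s\le De^{(1-\eps)\tau}$ and \eqref{eq:m1} holds, then both versions of Algorithm~\ref{alg} satisfy
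\[
\|\bc^n-\bc\|\le2(0.91)^n\|\bc\|+C\,\mathcal E(\bc,\be).
\]
\item[(b)] If $s\le D^{(1-\eps)\tau}$ and either \eqref{eq:m1} or \eqref{eq:m2} holds, then the safeguarded version satisfies
\[
\|\bc^n-\bc\|\le2e^{-n/(6s)}\|\bc\|_1+C\,\mathcal E(\bc,\be).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The case $n=0$ is trivial. We work on the event of Lemma~\ref{lem:geo}, where $\vartheta=C/\sqrt D$.

We first replace $\bc$ by a sparse vector. Keep its $s$ largest entries. If $s\le3$, discard the rest. Otherwise apply Lemma~\ref{lem:maurey} to the rest, with the vectors $(\one_{\{j\}},\B\one_{\{j\}})$ and $\lfloor s/4\rfloor\ge s/7$ terms. This gives a $\lfloor5s/4\rfloor$-sparse $\z$ with
\begin{equation}\label{eq:z}
\max\{\|\z-\bc\|,\|\B(\z-\bc)\|\}\le4\kappa_{1,s}(\bc)/\sqrt s,\qquad\text{and so}\qquad\sqrt{F(\z)}\le4\,\mathcal E(\bc,\be).
\end{equation}

\emph{Part (a).} Let $|V|\le6s$. The term $\ell=0$ in \eqref{eq:K} is $\bv\bv^T$. On $V$, the term $\ell=1$ has norm at most
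\[
e^{-(1-\vartheta)\tau}\|\W_V\|^2\le C\tau e^{-(1-\vartheta)\tau}(1+s/D).
\]
The sum of the other terms has diagonal entries $1-(1+\tau_j)e^{-\tau_j}$. Its off-diagonal entries are $v_jv_l(e^t-1-t)$ with $|t|\le2\tau\vartheta$, so they are at most $2\tau^2\vartheta^2e^{-(1-3\vartheta)\tau}$. We may assume $3\vartheta\le\eps/2$. Gershgorin's theorem then gives
\[
\|(\K-\I-\bv\bv^T)_{VV}\|\le C\tau^2e^{-(1-3\vartheta)\tau}(1+s/D)\le C\tau^2e^{-\eps\tau/2}.
\]
If $\vartheta\tau\le10^{-4}$, then $\max v_j\le1.001\min v_j$, and we set $\tilde\bv=\bv$. Otherwise $D\le C\tau^2$, so $\|\bv_V\|^2\le6se^{-(1-\vartheta)\tau}\le C\tau^2e^{-\eps\tau/2}$, and we set $\tilde\bv=\mathbf 0$. Since $\tau\ge C_\eps$, in both cases
\begin{equation}\label{eq:pop}
\|(\K-\I-\tilde\bv\tilde\bv^T)_{VV}\|\le10^{-4}\qquad\text{for all }|V|\le6s.
\end{equation}

Whenever $\alpha_{6s}(\K)\ge\frac12$, every $6s$-sparse $\h$ with $\h^*\K\h\le1$ has $\|\h\|_1^2\le12s$. Condition on the weights and apply Theorem~\ref{thm:bdjr} to this set of vectors. Under \eqref{eq:m1}, with probability at least $1-\delta$,
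\begin{equation}\label{eq:rel}
|\h^*(\G-\K)\h|\le10^{-4}\,\h^*\K\h\qquad\text{for all $6s$-sparse }\h.
\end{equation}
Since $\B^*\B=(\G+\lambda\I)/(1+\lambda)$, the bounds \eqref{eq:pop} and \eqref{eq:rel} give the hypothesis of Lemma~\ref{lem:spike} with the vector $\tilde\bv/\sqrt{1+\lambda}$. That lemma and \eqref{eq:z} prove (a).

\emph{Part (b).} Let $L=\lceil(1-\eps/2)\tau\rceil$ and $\eps'=\min\{\eps/4,0.01\}$. Suppose that $D$ and $\tau$ are at least a sufficiently large constant $C'_\eps$. Then $6s\le D^{(1-\eps')L}$ and $\tau_j\ge(1-\eps/4)\tau$. Drop the terms $\ell<L$ from \eqref{eq:K} and apply Lemma~\ref{lem:powers} with $\eps'$. By Chebyshev's inequality,
\begin{equation}\label{eq:poi}
\alpha_{6s}(\K)\ge0.99\min_j\Pr\big(\Poi(\tau_j)\ge L\big)\ge0.99\Big(1-\frac{16}{\eps^2\tau}\Big)\ge0.98.
\end{equation}
The events used here fail with probability at most $\delta$. We claim that $\alpha_{6s}(\G)\ge0.9$ outside a further event of probability $\delta$. Under \eqref{eq:m1}, this follows from \eqref{eq:rel}.

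Under \eqref{eq:m2}, put $\tau_*=\max\{C'_\eps,\ \log s/((1-\eps)\log D)\}\le\tau$. Write $\x=\x'+\x''$ with independent centered Gaussian terms, where $\x''$ has covariance $(\tau_*/\tau)\gamma^2\I_d$. We use \eqref{eq:K} and \eqref{eq:poi} for $\x''$, that is, with $\tau_*$ in place of $\tau$. Let $\h$ be a unit vector supported on $V$ with $|V|\le6s$. We have $6s\le D^{\tau_*}$ and $\vartheta\le D^{-1/3}$, so $\|\U^{\circ\ell}_{VV}\|\le1+6s\vartheta^\ell\le2$ for $\ell\ge3\tau_*$. Also $\sum_\ell3^\ell\PP_\ell^2\preceq e^{4\tau_*}\I$. With norms taken over $\x''$, Theorem~\ref{thm:hyper} gives
\[
\|f_\h\|_{L^4}^2\le3^{3\tau_*}\|f_\h\|_{L^2}^2+2e^{4\tau_*}\le4e^{4\tau_*}\|f_\h\|_{L^2}^2.
\]
Let $Y=|f_\h(\x'')|^2/\|f_\h\|_{L^2}^2$ and $M=1600e^{8\tau_*}$. Since $\min\{Y,M\}\ge Y-Y^2/M$,
\[
\E\min\{|f_\h(\x'')|^2,M\}\ge0.98\,\E\min\{Y,M\}\ge0.97.
\]
Adding a fixed $\x'$ changes only the phases of the entries of $\h$. Therefore the same bound holds with $\x$ in place of $\x''$.

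For fixed $V$, the sets $\{\x:|f_\h(\x)|^2>t\}$ are defined by a quadratic polynomial in the at most $12s+1$ real parameters $(\h,t)$. Apply Theorem~\ref{thm:vc}, take a union bound over $V$, and integrate over $t\in[0,M]$. With probability at least $1-\delta$, every $6s$-sparse unit vector satisfies
\[
\h^*\G\h\ge\frac1m\sum_i\min\{|f_\h(\x_i)|^2,M\}\ge0.97-CM\sqrt{\frac{s\log(eN/s)+\log(1/\delta)}m}.
\]
As $M^2\le C_\eps s^{24/\log D}$, the claim follows from \eqref{eq:m2}.

Thus $\alpha_{6s}(\B^*\B)\ge0.9$ for every $\lambda$. Because $\frac54(1.1/0.9)^2<2$, Lemma~\ref{lem:swap} applies with $p=\lfloor5s/4\rfloor$ and $\alpha=0.9$. It yields
\[
\sqrt{0.9}\,\|\bc^n-\z\|\le\sqrt{F(\bc^n)}+\sqrt{F(\z)}\le e^{-(n-1)/(6s)}\|\bb\|+2\sqrt{F(\z)}.
\]
Finally, $\|\bb\|\le\|\bc\|_1+\sqrt{F(\bc)}$, and \eqref{eq:z} proves (b).
\end{proof}

The proof also covers the range \eqref{eq:old} for bounded $\lambda$, up to its constant. Indeed, $\E\|\K-\I\|_F^2\le N^2(4\gamma^2\sigma^2+1)^{-d/2}$. So if $N\le10^{-4}\sqrt\delta(4\gamma^2\sigma^2+1)^{d/4}$, then \eqref{eq:pop} holds with $\tilde\bv=\mathbf 0$ and probability at least $1-\delta$, and the bound in (a) needs only \eqref{eq:m1}. The next theorem shows that the exponent in (b) cannot be improved by another algorithm or by more data.

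\begin{theorem}[Limit of stable recovery]\label{thm:limit}
Suppose that $D_0\ge C_\eps$, $C_\eps\le\tau\le\sqrt d/C_\eps$ and $D_0^{(1+\eps)\tau}\le s\le N$. For every $m$, with probability at least $1-\eps$, we have $\alpha_s(\G)\le\eps^2$. On this event, if a map $\Delta:\C^m\to\C^N$ satisfies $\|\Delta(\A\bc+\be)-\bc\|\le C'\mathcal E(\bc,\be)$ for all $s$-sparse $\bc$ and all $\be$, then $C'\ge(\eps^2+\lambda)^{-1/2}$.
\end{theorem}

\begin{proof}
We approximate the first feature by $s-1$ of the others. Rescale so that $\gamma=1$, and put $\theta=\tau/d$. Condition on $\w_1$ and assume $|\tau_1-\tau|\le1$, which fails with probability at most $2\tau^2/d$. Write $z=\langle\w_1,\x\rangle$.

Let $L=\lceil(1+\eps/4)\tau\rceil\le(1+\eps/3)\tau$, $t_*^2=\eps/(12D_0)$, and $t_l=lt_*/L$ for $0\le l\le L$. Let $a_l$ be the Lagrange weights for extrapolation from these nodes to the point $1$. Then $|a_l|\le(L/t_*)^L/(l!(L-l)!)$, so $\sum_l|a_l|\le(2e/t_*)^L$.

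The error $1-\sum_la_lt_l^\ell$ vanishes for $\ell\le L$. For $\ell>L$, the divided difference formula shows that it equals
\[
\prod_l(1-t_l)\sum_{j=0}^{\ell-L-1}\mathsf h_j(t_0,\dots,t_L),
\]
where $\mathsf h_j$ is the complete homogeneous symmetric polynomial. This lies in $[0,1]$, because $\sum_{j\ge0}\mathsf h_j=\prod_l(1-t_l)^{-1}$. By \eqref{eq:herm}, the function $P=\sum_la_le^{(t_l^2-1)\tau_1/2}e^{\ii t_lz}$ therefore satisfies
\[
\|P-e^{\ii z}\|_{L^2}^2\le\Pr(\Poi(\tau_1)>L)\le C/(\eps^2\tau).
\]

Let $\varphi_t$ be the density of $\mathcal N(t\w_1,\theta\I_d)$ relative to $\mathcal N(\mathbf 0,\theta\I_d)$. For $\w\sim\mathcal N(\mathbf 0,\theta\I_d)$ and $0\le t\le t_*$, we have $\E\varphi_t(\w)=1$ and $\E\varphi_t(\w)^2=e^{t^2\tau_1/\theta}\le N^{\eps/6}$. Define $\varphi=\sum_la_le^{(t_l^2-1)\tau_1/2+\tau/2}\varphi_{t_l}$ and $\chi(\x)=e^{(\tau-\theta\|\x\|^2)/2}$. Then
\[
\E_\w\,\varphi(\w)e^{\ii\langle\w,\x\rangle}=P\chi,\qquad\E|\varphi|\le\Gamma,\qquad\E\varphi^2\le\Gamma^2N^{\eps/6},
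\]
where $\Gamma=(C/t_*)^L$ satisfies $\Gamma^2\le D_0^{(1+\eps/2)\tau}$.

The factor $\chi$ is close to one. We have $\E\chi\ge1$ and $\E\chi^2=e^\tau(1+2\theta)^{-d/2}\le e^{\tau^2/d}$, so $\|\chi-1\|_{L^2}^2\le2\tau^2/d$. Also $\E[\chi^2\mid z]\le e^\tau(1+2\theta)^{-(d-1)/2}\le2$. Hence $\|P\chi-e^{\ii z}\|_{L^2}\le C/(\eps\sqrt\tau)+C\tau/\sqrt d$.

Now set $c_1=0$ and $c_j=\varphi(\w_j)/(N-1)$ for $j\ge2$. By independence, $\E\|f_\bc-P\chi\|_{L^2}^2\le2\Gamma^2N^{\eps/6-1}$, and $\E\|\bc\|_1\le\Gamma$. Use Lemma~\ref{lem:maurey} in $L^2$ to replace $\bc$ by an $(s-1)$-sparse $\bc'$ with $c'_1=0$. The vector $\one_{\{1\}}-\bc'$ is $s$-sparse, has norm at least one, and depends only on the weights. Since $\alpha_s(\G)\le1$ always, Jensen's inequality gives
\[
\E\sqrt{\alpha_s(\G)}\le\frac{2\tau^2}d+\frac C{\eps\sqrt\tau}+\frac{C\tau}{\sqrt d}+\frac{C\Gamma}{\sqrt{N^{1-\eps/6}}}+\frac{C\Gamma}{\sqrt s}.
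\]
Both $s$ and $N^{1-\eps/6}$ are at least $D_0^{(1+3\eps/4)\tau}$. The right side is thus at most $\eps^2$ for large $C_\eps$, and Markov's inequality proves the first assertion.

For the second, $\bc=\mathbf 0$ and $\be=\mathbf 0$ force $\Delta(\mathbf 0)=\mathbf 0$. Then take a unit vector $\bc$ attaining $\alpha_s(\G)$, and $\be=-\A\bc$.
\end{proof}

Letting $n\to\infty$ in the last argument shows that it also applies to iterative bounds such as those of Theorem~\ref{thm:main}. We now show that the gap between (a) and (b) is a property of the fixed step.

\begin{theorem}[Failure of the fixed step]\label{thm:fail}
Fix $\tau\ge C$, and let $d\to\infty$ with $\log N/\log d\to\infty$, $D_0\to\infty$ and $m\ge d^8$. Let $s=\lceil e^\tau D_0\rceil$, $k=2s$ and $\lambda=0$. With probability tending to one, there is an $s$-sparse $\bc$ such that the fixed-step iterates for $\y=\A\bc$ satisfy $\|\A\bc^n-\y\|^2\ge m$ for all $n\ge1$.
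\end{theorem}

\begin{proof}
Put $\eta=10^{-3}$, $a=e^{-\tau/2}$, $t=\sqrt{2\tau/D_0}$, $\beta=at$ and $T=\{3,\dots,s\}$. Then $s=o(d)$ and $\beta^2s\to2\tau$. All estimates below hold with probability tending to one, uniformly over indices, unit vectors $\bt$, and sets $V$ with $|V|\le8s$.

\emph{Structure of the Gram matrix.} Apply Lemmas~\ref{lem:geo} and \ref{lem:powers} with $\delta=1/d$, $L=2$ and $\eps=\eta/4$. Let $\Z$ have columns $v_j\w_j$. For large $\tau$, equation \eqref{eq:K} gives
\begin{equation}\label{eq:struct}
v_j=a+o(1),\qquad\|(\K-\I-\bv\bv^T-\Z^T\Z)_{VV}\|\le\eta,\qquad\|\W_V\|\le\sqrt\tau+t\sqrt{|V|}+o(1).
\end{equation}
Given $\bt$, let $q_j$ be $\langle\w_j,\bt\rangle/t$ clipped to $[-1,1]$. If $V'\subseteq V$ is the set of clipped indices, then
\[
\sum_{j\in V'}(|\langle\w_j,\bt\rangle|-t)^2\le\|\W_{V'}\|^2-t^2|V'|\le10\tau e^{\tau/2}.
\]
Also $\|\W_T\|\le2\sqrt\tau$, since $T$ is a fixed set of size $o(d)$. Multiplying by $a$ and taking $\tau$ large, we obtain
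\begin{equation}\label{eq:clip}
\|(\Z^T\bt-\beta\q)_V\|\le\eta,\qquad\beta\|\q_T\|\le\eta.
\end{equation}
Moreover,
\begin{equation}\label{eq:many}
\text{for every $\bt$, at least $5s$ indices have }q_j\ge1-o(1).
\end{equation}
To see this, fix $\zeta\in(0,1)$. For fixed $\bt$, the number of $j$ with $\langle\w_j,\bt\rangle\ge(1-\zeta)t$ is binomial with mean at least $N^\zeta$. It is below half its mean with probability at most $\exp(-N^\zeta/8)$. Since $N^\zeta$ is superpolynomial in $d$, we can take a union bound over a $1/d$-net of the sphere. Passing to the net changes $q_j$ by $o(1)$.

\emph{The signal.} Let
\[
\bc=\bc'+R\bc'',\qquad\bc'=\frac{\one_T}{\sqrt{s-2}},\qquad\bc''=\frac{\one_{\{1\}}}{v_1}-\frac{(1-t)\one_{\{2\}}}{v_2}.
\]
Suppose $|S|=2s$ and $\{1,2\}\subseteq S$. Then $\bc-\bc^S=\bc'-\G_{SS}^{-1}(\G\bc')_S$ does not depend on $R$. Hence, for $R$ large enough, $\{1,2\}\subseteq\mathcal H(\bc^S)$ for all such $S$. Define the real vectors $\h=\bc'-\K_{SS}^{-1}(\K\bc')_S$ and $\g=\K\h$, and let $\Phi=\h^T\K\h$. Then $\g_S=\mathbf 0$ and $\Phi=\g^T\bc'$. By \eqref{eq:struct},
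\[
\|\h\|\le2\sqrt\Phi,\qquad|\bv^T\h|\le\sqrt\Phi,\qquad\|\Z\h\|\le\sqrt\Phi.
\]
By Hoeffding's inequality, the entries of $\G-\K$ are $O(d^{-7/2})$. Also $\|\K_{VV}\|\le d$ and $\|\K_{SS}^{-1}\|\le2$. So $\bc-\bc^S$, $(\G(\bc-\bc^S))_V$ and $F(S)$ differ from $\h$, $\g_V$ and $\Phi$ by $o(1)$ in norm.

Call such a set $S$ \emph{aligned} if $\|(\one-\q)_S\|\le\eta\sqrt s/10$ for some $\bt$. The following three claims prove the theorem.

\emph{Claim 1: an aligned set has $\Phi\ge\eta^{-2}$.} Suppose not. The vector $\bc'-\h$ is supported on $S$ and has norm at most $3/\eta$. Thus
\[
\h^T(\one-\q)\ge\sqrt{s-2}-\eta/\beta-0.3\sqrt s\ge0.6\sqrt s.
\]
On the other hand, $|\bv^T\h|\le1/\eta$ and $v_j=a+o(1)$ give $\h^T\one=o(\sqrt s)$. By \eqref{eq:clip}, $|\h^T\q|\le2/(\eta\beta)\le0.2\sqrt s$ for large $\tau$. This is a contradiction.

\emph{Claim 2: if $\Phi\ge\eta^{-2}$, then $S'=\mathcal H(\bc^S)$ is aligned.} Choose $\bt$ with $\Z\h=\|\Z\h\|\bt$, and let $\xi_0=a\,\bv^T\h$ and $\xi_1=\beta\|\Z\h\|$. By \eqref{eq:many}, there is a set $J$ of size $2s-2$, disjoint from $S'$, on which $q_j\ge1-o(1)$. Let $V=S\cup S'\cup T\cup J$.

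By \eqref{eq:struct} and \eqref{eq:clip}, on $V$ the vector $\g$ is within $3\eta\sqrt\Phi$ of $\h+(\bv^T\h)\bv+\xi_1\q$. Since $\g_S=\mathbf 0$ and $\tau$ is fixed, this forces $|\bv^T\h|\sqrt s=O(\sqrt\Phi)$. Replacing $\bv$ by $a\one$ therefore costs $o(\sqrt\Phi)$, and
\begin{equation}\label{eq:aff}
\|(\g-\h-\xi_0\one-\xi_1\q)_V\|\le4\eta\sqrt\Phi.
\end{equation}
Pairing with $\bc'$ gives $\Phi\le\xi_0\sqrt{s-2}+3\sqrt\Phi$, so $\xi_0\ge\Phi/(2\sqrt s)$. Restricting to $S$ gives $(\xi_0-\xi_1)\sqrt{2s}\le3\sqrt\Phi\le6\eta\xi_0\sqrt s$, so $\xi_1\ge\xi_0/2$. Considering the two signs of $\xi_0+\xi_1q_j$, we find
\[
\xi_0+\xi_1-|\xi_0+\xi_1q_j|\ge\tfrac12\xi_0(1-q_j).
\]
By \eqref{eq:aff} and $\|\bc'\|=1\le\eta\sqrt\Phi$, the vector thresholded by $\mathcal H(\bc^S)$ is within $6\eta\sqrt\Phi$ of $\xi_0\one+\xi_1\q$ on $V\setminus\{1,2\}$. Its entries on $S'\setminus\{1,2\}$ dominate those on $J$ in modulus. Matching these two sets yields
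\[
\tfrac12\xi_0\|(\one-\q)_{S'\setminus\{1,2\}}\|\le6\sqrt2\,\eta\sqrt\Phi+o(\xi_1\sqrt s)\le9\eta\sqrt\Phi.
\]
Hence $\|(\one-\q)_{S'}\|\le36\eta^2\sqrt s+3\le\eta\sqrt s/10$.

\emph{Claim 3: $S^1$ is aligned.} Take $\bt$ in the direction of $\w_1-\w_2$, whose length is $\sqrt{2\tau}+o(1)$. It is independent of the other weights, so with probability tending to one no $q_j$ with $j\ge3$ is clipped. For these $j$, the inner products of $\w_j$ with $\w_1$ and $\w_2$ are $O(t)$. Expanding \eqref{eq:K} to first order gives
\[
(\G\bc'')_j=\beta\big(1+\sqrt{2\tau}\,q_j+o(1)\big).
\]
For $j=1,2$, the modulus of $(\G\bc'')_j$ tends to $a(e^\tau-1)$, whereas $\beta\to0$. For $R$ large, the same estimates hold for $\G\bc/R$. By \eqref{eq:many}, $S^1$ consists of $1$, $2$ and indices with $q_j\ge1-o(1)$.
\end{proof}

For fixed $\tau$, suppose that $D$ and $m/\log(N/\delta)$ tend to infinity. Lemma~\ref{lem:geo} and Hoeffding's inequality show that all off-diagonal entries of $\G$ are $e^{-\tau}+o(1)$. The restricted isometry constant is then at least $(s-1)(e^{-\tau}-o(1))$, which is unbounded in both parts of Theorem~\ref{thm:main}.

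For example, let $\tau$ be a large constant and $N\approx e^{\sqrt d}$, so that \eqref{eq:old} fails. The fixed step recovers order $\sqrt d$ coefficients, and the safeguarded step recovers about $d^{(1-\eps)\tau/2}$. If $s\le D^L$, the factor $s^{24/\log D}$ in \eqref{eq:m2} is at most $e^{24L}$. The sample size then has the order $s\log(eN/s)$ that every uniform bound involving $\kappa_{1,s}(\bc)/\sqrt s$ requires \cite[Chapter 11]{FR}. The price of the larger range in (b) is that order $s$ iterations are needed to halve the transient term.

\section{Summary}

We replaced the restriction on the number of features in the convergence theorem for HARFE by two thresholds on the sparsity. The fixed step works up to about $De^\tau$. The safeguarded step works up to about $D^\tau$, where stable recovery becomes impossible. We did not optimize the constants $C_\eps$, and sharpness is proved only in the ranges of Theorems~\ref{thm:limit} and~\ref{thm:fail}. Like the theorem they extend, the results concern dense Gaussian weights. The thresholds for the sparse weights used in additive models are not addressed here.

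\appendix
\section{Key Results}\label{app:key}

\begin{theorem}[\textbf{Sampling of Bounded Systems}, Theorem 1.1 of \cite{BDJR}]\label{thm:bdjr}
There are universal constants $c_0,c_1,\zeta_0>0$ with the following property. Let $\ba_1,\dots,\ba_m\in\C^N$ be i.i.d.\ with entries of modulus at most one, let $\mathcal T\subseteq\{\h:\|\h\|_1\le\sqrt r\}$, and let $\zeta\in(0,\zeta_0)$. If $m\ge c_0\zeta^{-2}r\log(eN)\log^2(r/\zeta)$, then with probability at least $1-2e^{-\zeta^2m/r}$,
\[
\sup_{\h\in\mathcal T}\Big|\frac1m\sum_i|\langle\h,\ba_i\rangle|^2-\E|\langle\h,\ba_1\rangle|^2\Big|\le c_1\zeta\Big(1+\sup_{\h\in\mathcal T}\E|\langle\h,\ba_1\rangle|^2\Big).
\]
\end{theorem}

\begin{lemma}[\textbf{Gaussian Concentration}]\label{lem:geo}
Let $D\ge C$ and $\vartheta=C/\sqrt D$. With probability at least $1-\delta/2$, for all $j\ne l$ and all $V\subseteq[N]$,
\[
|\tau_j/\tau-1|\le\vartheta,\quad|\langle\bu_j,\bu_l\rangle|\le\vartheta,\quad\|\W_V\|\le\sqrt{\tau/d}\,\Big(\sqrt d+\sqrt{|V|}+\sqrt{2|V|\log(8N/\delta)}\Big).
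\]
\end{lemma}
This is a union bound over the standard tail bounds for $\chi^2$ variables and spherical marginals \cite{Ver}, and over the bound $\Pr(\|\M\|>\sqrt d+\sqrt r+u)\le e^{-u^2/2}$ for a standard Gaussian $d\times r$ matrix \cite[Chapter 9]{FR}.

\begin{theorem}[\textbf{Gaussian Hypercontractivity} \cite{Janson}]\label{thm:hyper}
If $f$ has Hermite components $f_\ell$ and $p\ge2$, then $\|f\|_{L^p}^2\le\sum_\ell(p-1)^\ell\|f_\ell\|_{L^2}^2$.
\end{theorem}
A homogeneous harmonic polynomial $Y$ of degree $\ell$ is a single Hermite component. The length and direction of a Gaussian vector are independent, so $\|Y\|_{L^p}\le(p-1)^{\ell/2}\|Y\|_{L^2}$ holds on the sphere as well.

\begin{theorem}[\textbf{Uniform Deviations} \cite{GJ,Ver}]\label{thm:vc}
A family of sets $\{\x:P_\x(\bt)>0\}$, $\bt\in\R^r$, in which each $P_\x$ is a quadratic polynomial, has VC dimension at most $Cr$. For $m$ i.i.d.\ samples, with probability at least $1-e^{-u}$, the empirical measure of every set in the family is within $C\sqrt{(r+u)/m}$ of its probability.
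\end{theorem}
The use of such bounds for lower eigenvalue estimates follows \cite{KM}.

\begin{lemma}[\textbf{Maurey's Lemma} \cite{Pisier}]\label{lem:maurey}
Let $\phi_1,\dots,\phi_N$ lie in a Hilbert space, let $\bc\in\C^N$, and let $r\ge1$ be an integer. There is an $r$-sparse $\bc'$, supported within the support of $\bc$, such that $\|\sum_j(c_j-c'_j)\phi_j\|\le r^{-1/2}\|\bc\|_1\max_j\|\phi_j\|$.
\end{lemma}

\section{Auxiliary Lemmas}\label{app:lem}

\begin{lemma}[Hard thresholding pursuit with a flat spike]\label{lem:spike}
Let $\eta=10^{-3}$ and $k=2s$. Let $\bv$ be any nonnegative vector with $\max v_j\le(1+\eta)\min v_j$, and put $\Q=\I+\bv\bv^T$. Suppose that $|\h^*(\B^*\B-\Q)\h|\le\eta\,\h^*\Q\h$ for all $6s$-sparse $\h$. Then for every $\lfloor5s/4\rfloor$-sparse $\z$ and $n\ge1$, both versions of Algorithm~\ref{alg} satisfy
\[
\|\bc^n-\z\|\le2(0.91)^n\|\z\|+402\sqrt{F(\z)}.
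\]
\end{lemma}
\begin{proof}
Let $T$ be the support of $\z$, let $\nu=\sqrt{F(\z)}$, and write $\|\h\|_\Q^2=\h^*\Q\h$. Take any $S$ with $|S|=2s$, and put $M=T\setminus S$, $q=1+\|\bv_S\|^2$ and $\xi_0=\bv^T\z_M/q$. Flatness gives $\|\bv_T\|^2\le0.64q$. The vector $\z_S+\xi_0\bv_S$ is supported on $S$, and its squared $\Q$-distance from $\z$ is $\|\z_M\|^2+q|\xi_0|^2\le1.64\|\z_M\|^2$. Hence
\begin{equation}\label{eq:trial}
\sqrt{F(S)}\le\nu+1.29\|\z_{T\setminus S}\|.
\end{equation}

Now let $S'=\mathcal H(\bc^S)$, $V=S\cup S'\cup T$, $\h=\z-\bc^S$, $R=\|\h\|_\Q$ and $\rho=\eta R+2\nu$. Note that $\|\z_M\|\le R$. The vector $\g=\B^*(\bb-\B\bc^S)$ satisfies
\[
\g-\Q\h=(\B^*\B-\Q)\h+\B^*(\bb-\B\z).
\]
The right side defines a functional of norm at most $\rho$ on $(\C^V,\|\cdot\|_\Q)$. So there is $\f\in\C^V$ with $\|\f\|_\Q\le\rho$ such that, on $V$,
\[
\g=\h+\f+\xi\bv,\qquad\xi=\bv^T(\h+\f).
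\]
Since $\g_S=\mathbf 0$ and $\h=\h_S+\z_M$, we get $q\xi=\bv^T\z_M+\bv^T\f-\bv_S^T\f$. The Cauchy--Schwarz inequality gives $|\xi-\xi_0|\le\rho/\sqrt q$. As $\|\bv_V\|^2\le4q$, the vector $\bc^S+\g$ is within $3\rho$ of $\z+\xi_0\bv$ on $V$.

Let $M'=T\setminus S'$, and choose $J\subseteq S'\setminus T$ with $|J|=|M'|$. Thresholding prefers $J$ to $M'$, and $|\xi_0|\|\bv_{M'}\|\le R$. Therefore
\[
\|\z_{M'}+\xi_0\bv_{M'}\|\le|\xi_0|\|\bv_J\|+3\sqrt2\rho\le|\xi_0|\|\bv_{M'}\|+6\rho.
\]
After squaring, the terms $|\xi_0|^2\|\bv_{M'}\|^2$ cancel. Using $-2\,\mathrm{Re}(\bar xy)\le|x-y|^2/2$, we find
\[
\|\z_{M'}\|^2\le\frac{|\bv^T(\z_M-\z_{M'})|^2}{2q}+12\rho R+36\rho^2\le0.32\big(R^2+\|\z_{M'}\|^2\big)+12\rho R+36\rho^2.
\]
The last step uses $\langle\z_M,\z_{M'}\rangle\ge0$. Thus $\|\z_{M'}\|\le0.69R+13\rho=0.703R+26\nu$. Apply \eqref{eq:trial} to $S'$ and use $R\le(\sqrt{F(S)}+\nu)/\sqrt{1-\eta}$ to obtain
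\[
\sqrt{F(S')}\le0.91\sqrt{F(S)}+36\nu.
\]
The safeguard can only lower the left side. Starting from \eqref{eq:trial} for $S^1$, we get $\sqrt{F(\bc^n)}\le1.29(0.91)^{n-1}\|\z\|+400\nu$. The lemma follows from $\sqrt{1-\eta}\,\|\bc^n-\z\|\le\sqrt{F(\bc^n)}+\nu$.
\end{proof}

The next lemma is essentially known \cite{SSZ,AS}. We include a proof for complex vectors, with the constants used above.

\begin{lemma}[Exchange step]\label{lem:swap}
Let $\z$ be $p$-sparse, $\alpha_{k+p}(\B^*\B)\ge\alpha>0$, and $k\ge p(2-\alpha)^2/\alpha^2$. Then the safeguarded iterates satisfy $F(\bc^n)\le F(\z)+(1-\frac\alpha{2p})^{n-1}\|\bb\|^2$ for $n\ge1$.
\end{lemma}
\begin{proof}
Let $\g,i,j$ be as in Algorithm~\ref{alg}, and put $\Lambda=2-\alpha$. Each $2\times2$ principal submatrix of $\B^*\B$ has trace $2$, and hence norm at most $\Lambda$. Setting the $i$-th entry of $\bc^n$ to zero and the $j$-th to $g_j/\Lambda$ shows that
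\[
F(\bc^n)-F(\bc^{n+1})\ge(|g_j|^2-\Lambda^2|c^n_i|^2)/\Lambda.
\]
Let $T$ be a set of size $p$ containing the support of $\z$, and let $r=|T\setminus S^n|$. Then $|S^n\setminus T|=k-p+r\ge rk/p$. Since $\g$ vanishes on $S^n$,
\begin{align*}
F(\bc^n)-F(\z)&=2\,\mathrm{Re}\langle\g,\z\rangle-\|\B(\z-\bc^n)\|^2\\
&\le\sum_{l\in T\setminus S^n}\big(2|g_j||z_l|-\alpha|z_l|^2\big)-\frac{\alpha rk}p|c^n_i|^2\le\frac r\alpha\big(|g_j|^2-\Lambda^2|c^n_i|^2\big).
\end{align*}
A positive gap $F(\bc^n)-F(\z)$ therefore shrinks by the factor $1-\alpha/(2p)$ or better. The objective never increases and $F(\bc^1)\le\|\bb\|^2$, which proves the lemma.
\end{proof}

For $L=2$, a sharper form of the last lemma is in \cite{FJ}. The proof uses decoupling, in the spirit of \cite{GLPT}, and the reduction to flat vectors from \cite{BDFKK}.

\begin{lemma}[Sparse eigenvalues of entrywise powers]\label{lem:powers}
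Let $N\ge3$ and $D\ge C_\eps$, and let $L,r$ be positive integers with $r\le D^{(1-\eps)L}$. With probability at least $1-\delta/2$, we have $\alpha_r(\U^{\circ\ell})\ge1-\eps$ for all $\ell\ge L$. If $L=2$, then on the same event $\|\U^{\circ\ell}_{VV}-\I\|\le\eps+r/d$ for all $\ell\ge2$ and $|V|\le r$.
\end{lemma}
\begin{proof}
Entrywise multiplication by $\U$ fixes $\I$ and, by the Schur product theorem, preserves the semidefinite order. So it suffices to treat $\ell=L$. We may also assume $L\le\log(N/\delta)=d/D$, because $L=\lfloor\log(N/\delta)\rfloor$ already allows $r=N$.

\emph{Removing the low harmonics.} Let $Q_\ell$ be the Gegenbauer polynomials of the sphere in $\R^d$, with $Q_\ell(1)=1$. Let $n_\ell$ be the dimension of the spherical harmonics of degree $\ell$. We use two standard facts \cite{DX}. The kernel $n_\ell Q_\ell(\langle\cdot,\cdot\rangle)$ is the reproducing kernel of these harmonics, and
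\[
xQ_\ell(x)=\frac{\ell+d-2}{2\ell+d-2}Q_{\ell+1}(x)+\frac\ell{2\ell+d-2}Q_{\ell-1}(x).
\]
Multilinear monomials are harmonic, so $n_\ell\ge\binom d\ell\ge(d/\ell)^\ell$ for $1\le\ell\le d$.

The recurrence gives $x^L=\sum_\ell b_\ell Q_\ell(x)$, where $(b_\ell)$ is the law after $L$ steps of a nearest-neighbor walk started at $0$. Each step goes down with probability at most $L/d\le1/D$. Define
\[
R(x)=\sum_{(1-\eps/4)L\le\ell\le L}b_\ell Q_\ell(x).
\]
Markov's inequality for the number of down steps gives $R(1)\ge1-8/(\eps D)\ge1-\eps/2$. The matrix $\mathbf R=[R(\langle\bu_j,\bu_l\rangle)]$ satisfies $\mathbf 0\preceq\mathbf R\preceq\U^{\circ L}$, and $R(x)=x^2-1/d$ when $L=2$. Both assertions thus follow if the off-diagonal part of $\mathbf R_{VV}$ has norm at most $\eps/2$ whenever $|V|\le r$.

\emph{Few exceptional indices.} Write $R(I,J)=\one_I^T\mathbf R\one_J$ and $\psi_J(\bu)=\sum_{j\in J}R(\langle\bu,\bu_j\rangle)$. Put $p=13\log(N/\delta)/L$ and $t=D^{-(1-\eps/2)L/2}$. Apply Theorem~\ref{thm:hyper} on the sphere to each degree, and then Jensen's inequality. With the sum over the degrees occurring in $R$, this gives
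\begin{align*}
\|\psi_J\|_{L^p}&\le\sum_\ell b_\ell\Big(\frac{p^\ell}{n_\ell}\sum_{j,l\in J}Q_\ell(\langle\bu_j,\bu_l\rangle)\Big)^{1/2}\\
&\le(13/D)^{(1-\eps/4)L/2}\sqrt{R(J,J)}\le e^{-L}t\sqrt{R(J,J)}.
\end{align*}
Call $i\notin J$ exceptional for $J$ if $|\psi_J(\bu_i)|>t\sqrt{R(J,J)}$. Given $(\bu_j)_{j\in J}$, these events are independent, and each has probability at most $e^{-pL}=(\delta/N)^{13}$. The probability that some $J$ of size $n$ has at least $n/4$ exceptional indices is at most
\[
N^n\big(N(\delta/N)^{13}\big)^{\lceil n/4\rceil}\le\delta^{3n}.
\]
The sum over $n\ge1$ is at most $\delta/2$. From now on, assume that there is no such $J$.

\emph{Flat vectors.} Let $\Theta$ be the maximum of $|R(I,J)|/\sqrt{|I||J|}$ over disjoint nonempty sets of size at most $r$. For a uniformly random partition $J=J_1\cup J_2$, the off-diagonal part of $R(J,J)$ equals $4\E R(J_1,J_2)$. Hence $R(J,J)\le(1+2\Theta)|J|$ for $|J|\le r$. Take a maximizing pair with $|J|\le|I|$. Fewer than $|I|/4$ elements of $I$ are exceptional for $J$. Treating them separately gives
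\[
\Theta\sqrt{|I||J|}\le|I|\,t\sqrt{(1+2\Theta)|J|}+\tfrac12\Theta\sqrt{|I||J|}.
\]
Thus $\Theta\le2t\sqrt r(1+\Theta)$. Since $t\sqrt r\le D^{-\eps L/4}\le\frac14$, we get $\Theta\le4D^{-\eps L/4}$.

\emph{General vectors.} A real $r$-sparse vector can be written as $\ba=\int_0^\infty(\one_{\{a_j>u\}}-\one_{\{a_j<-u\}})\,du$. Since $\sum_{i\le r}(\sqrt i-\sqrt{i-1})^2\le\log(er)$, the Cauchy--Schwarz inequality gives
\[
\int_0^\infty\big(|\{j:a_j>u\}|^{1/2}+|\{j:a_j<-u\}|^{1/2}\big)\,du\le\sqrt{2\log(er)}\,\|\ba\|.
\]
So $|\ba^T\mathbf R\ba'|\le2\Theta\log(er)\|\ba\|\|\ba'\|$ for disjointly supported real $r$-sparse vectors. Using a random partition again, the off-diagonal part of the real symmetric matrix $\mathbf R_{VV}$ has norm at most
\[
4\Theta\log(er)\le16D^{-\eps L/4}\log(eD^L).
\]
This is at most $\eps/2$, because $D^L\ge C_\eps$.
\end{proof}

\end{document}
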